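# A Short Proof of the Generalization Bound for Bilinear Matching of Queries and Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear models match a query and a document by mapping both into a latent space and taking a dot product. Wu, Lu and Li (2013) proved a generalization bound for such models when queries are sampled first and documents are sampled given each query. Their proof splits the error into two layers and applies symmetrization and concentration to each. In this paper we give a proof that needs neither the split nor symmetrization. Each query, together with its documents, is summarized by one matrix. These matrices are independent, and the generalization gap is a seminorm of their centered sum. A variance identity bounds the mean of the gap, and Hoeffding's lemma bounds its tail. The proof is self-contained and yields a stronger theorem: the document-layer term disappears, while the complexity term and the failure probability are both halved. We also recover the bounds for Partial Least Squares (PLS) and Regularized Mapping to Latent Structures (RMLS).

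**Keywords:** bilinear matching, hierarchical sampling, generalization analysis, concentration of measure

## 1. Introduction

A search engine must score how well a document matches a query, although the two are described by different features. One approach is to learn a linear map for each type of object and to compare the images by a dot product. Wu et al. (2013) developed a framework of this kind, which includes PLS and their own model RMLS.

The training pairs in this framework are dependent, because several documents share a query. The main theorem of Wu et al. (2013, Theorem 3) nevertheless bounds the gap between the empirical and the expected objective, uniformly over all models. Its proof separates the error due to documents from the error due to queries. Each part requires a ghost sample, Rademacher signs, a second-moment computation and McDiarmid's inequality. The resulting four lemmas give two intermediate theorems, which a union bound then combines.

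This paper bounds the whole gap at once. The objective is linear in the matrix $r(x,y)\,xy^\top$ attached to a query $x$, a document $y$ and their response $r(x,y)$. Averaging these matrices over the documents of one query preserves their mean and their norm bounds, and the averages for different queries are independent. Thus the dependence within a query never has to be analyzed. Moreover, the variance of a sum of independent matrices can be computed directly, so there is no need to symmetrize.

We make three contributions: 1) a short proof of the main theorem from first principles, with a smaller bound under the same hypotheses; 2) short derivations of the other four theorems of Wu et al. (2013); 3) two examples showing that the coefficients in the new bound cannot be lowered.

## 2. Related Work

In learning to rank, Lan et al. (2008, 2009) studied generalization at the level of queries, and the idea of taking a query with its documents as one observation belongs to that line of work. Chen et al. (2010) introduced a two-layer analysis based on Rademacher averages, whose sampling model Wu et al. (2013) adopt. Birrell (2026) treats a related two-level scheme with unbounded objectives. We know of no proof of the matching bound other than that of its authors. One could obtain another by running the standard Rademacher argument (Bartlett and Mendelson, 2002) at the query level. It would use every step of our proof, and symmetrization in addition.

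In probability, our tools are classical. Lemma 1 below is due to Hoeffding (1963). Revealing the summands of a norm one at a time goes back to Yurinskii (1974), and the tail estimate in Lemma 2 is a special case of the inequality of McDiarmid (1989). We include the standard short arguments for both, so that no work is left to a citation.

The arguments closest to ours concern averages in a Hilbert space. Rahimi and Recht (2008) and Boucheron et al. (2013, Chapter 6) bound such averages by combining a second moment with bounded differences. Maurer and Pontil (2021) view a uniform deviation as a norm, and analyze principal subspaces by applying the Cauchy–Schwarz inequality to an average of rank-one operators. Used as they stand, the Hilbert-space bounds do not give the matching theorem. They put the Frobenius radius of the model class in the confidence term, which loses a factor $\sqrt d$ for PLS with latent dimension $d$. We therefore use the Frobenius norm for the mean only, and a seminorm defined by the model class for the tail. Our contribution is the reduction of the matching theorem to this elementary argument; we claim no new concentration inequality.

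## 3. The Matching Framework

We recall the setting of Wu et al. (2013). Queries lie in $\mathcal X\subset\mathbb R^{d_x}$, documents lie in $\mathcal Y\subset\mathbb R^{d_y}$, and a measurable function $r(x,y)$ gives the response of a pair. Fix positive integers $n^x$ and $n_1^y,\dots,n_{n^x}^y$.

**Assumption 1** *The queries $x_1,\dots,x_{n^x}$ are independent with law $P(x)$. Given the queries, the documents $y_{ij}$, $1\le j\le n_i^y$, are independent, and $y_{ij}$ has law $P(y\mid x_i)$.*

We write $\mathcal S$ for the sample and $n^y=n^x/\sum_i(1/n_i^y)$ for the harmonic mean of the document counts. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product, which for matrices are the Frobenius ones.

### 3.1 Model

A model is a pair $(L_x,L_y)\in\mathcal H_x\times\mathcal H_y$, where $\mathcal H_x\subset\mathbb R^{d_x\times d}$ and $\mathcal H_y\subset\mathbb R^{d_y\times d}$ are nonempty. It gives the pair $(x,y)$ the score $x^\top L_xL_y^\top y$. With $f(x,y)=r(x,y)\,x^\top L_xL_y^\top y$, its empirical and expected objectives are

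$$\hat F(L_x,L_y)=\frac1{n^x}\sum_{i=1}^{n^x}\frac1{n_i^y}\sum_{j=1}^{n_i^y}f(x_i,y_{ij}),\qquad F(L_x,L_y)=\mathbb E_{x,y}f(x,y).$$

### 3.2 Special Cases

In PLS, the hypothesis spaces are defined by $L_x^\top L_x=L_y^\top L_y=I_d$. In RMLS, every row of $L_x$ has $\ell_1$ norm at most $\lambda_x$ and $\ell_2$ norm at most $\theta_x$. The rows of $L_y$ obey the same constraints with $\lambda_y$ and $\theta_y$.

## 4. Generalization Analysis

We state the general bound first and then specialize it to PLS and RMLS. Appendix A contains the proofs. The quantity of interest is

$$D(\mathcal S)=\sup_{L_x,L_y}\bigl|\hat F(L_x,L_y)-F(L_x,L_y)\bigr|.$$

Throughout, our hypotheses are those of Wu et al. (2013): Assumption 1 holds, and for all $x\in\mathcal X$, $y\in\mathcal Y$ and all models,

$$\|x\|\le1,\quad \|y\|\le1,\quad 0\le r(x,y)\le R,\quad \|L_x^\top x\|\,\|L_y^\top y\|\le B,\quad \|L_xL_y^\top\|\le C.\tag{1}$$

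We take $R,B>0$, since otherwise $f$ vanishes identically. Fix $\delta\in(0,1)$.

**Theorem 1** *With probability at least $1-\delta$,*

$$D(\mathcal S)\le\frac{CR+RB\sqrt{2\log(1/\delta)}}{\sqrt{n^x}}.\tag{2}$$

The main theorem of Wu et al. (2013) asserts that, with probability at least $1-2\delta$,

$$D(\mathcal S)\le\Bigl(2CR+RB\sqrt{2\log(1/\delta)}\Bigr)\Bigl(\frac1{\sqrt{n^xn^y}}+\frac1{\sqrt{n^x}}\Bigr).\tag{3}$$

The right side of (2) never exceeds that of (3). Hence Theorem 1 implies their theorem for all values of the parameters, including unequal document counts.

Although we do not use the two layers of the error, our argument bounds them too. Put $\tilde F(L_x,L_y)=\frac1{n^x}\sum_i\mathbb E_{y\mid x_i}f(x_i,y)$, and let

$$D_1=\sup_{L_x,L_y}|\hat F-\tilde F|,\qquad D_2=\sup_{L_x,L_y}|\tilde F-F|.$$

The next result gives Theorems 1 and 2 of Wu et al. (2013), with $CR$ in place of $2CR$.

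**Theorem 2** *Each of the following holds with probability at least $1-\delta$:*

$$D_1\le\frac{CR+RB\sqrt{2\log(1/\delta)}}{\sqrt{n^xn^y}},\qquad D_2\le\frac{CR+RB\sqrt{2\log(1/\delta)}}{\sqrt{n^x}}.$$

It remains to find $B$ and $C$ in the two special cases.

**Theorem 3** *For PLS one may take $B=1$ and $C=\sqrt d$. Hence, with probability at least $1-\delta$,*

$$D(\mathcal S)\le\frac{R}{\sqrt{n^x}}\Bigl(\sqrt d+\sqrt{2\log(1/\delta)}\Bigr).$$

**Theorem 4** *For RMLS, suppose that queries and documents have at most $m_x$ and $m_y$ nonzero entries, respectively. Put $\rho=\min(\lambda_x,\theta_x)\min(\lambda_y,\theta_y)$. Then one may take $B=\rho\sqrt{m_xm_y}$ and $C=\rho\sqrt{d_xd_y}$. Hence, with probability at least $1-\delta$,*

$$D(\mathcal S)\le\frac{R\rho}{\sqrt{n^x}}\Bigl(\sqrt{d_xd_y}+\sqrt{2m_xm_y\log(1/\delta)}\Bigr).$$

These imply Theorems 4 and 5 of Wu et al. (2013). Where we have $\rho$, they have $\min(d\lambda_x\lambda_y,\theta_x\theta_y)$ in $B$ and $\min(\lambda_x\lambda_y,\theta_x\theta_y)$ in $C$, and both are at least $\rho$.

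## 5. Discussion

We consider what additional documents contribute, and whether a longer proof could improve the coefficients in (2). Neither point is needed for the theorems above.

### 5.1 The Number of Documents

By (2), the gap tends to zero in probability as $n^x$ grows, even with one document per query. Additional documents reduce the variance. Let $\phi(x,y)=r(x,y)\,xy^\top$, $\mu(x)=\mathbb E_{y\mid x}\phi(x,y)$ and $M=\mathbb E\phi(x,y)$, and put

$$\sigma_x^2=\mathbb E\|\mu(x)-M\|^2,\qquad \sigma_y^2=\mathbb E\|\phi(x,y)-\mu(x)\|^2.$$

By the law of total variance, $\sigma_x^2+\sigma_y^2\le R^2$, and the average of $\phi$ over the documents of query $i$ has variance $\sigma_x^2+\sigma_y^2/n_i^y$. Using these exact variances in (4) below replaces the term $CR$ in (2) by $C\sqrt{\sigma_x^2+\sigma_y^2/n^y}$.

### 5.2 The Coefficients

Suppose that Theorem 1 remained true with numerator $\alpha CR+\beta RB\sqrt{2\log(1/\delta)}$, for absolute constants $\alpha,\beta\ge0$. We show that $\alpha\ge1$ and $\beta\ge1$. Write $n=n^x$, and take $d=1$, $r\equiv R$ and $\mathcal Y=\mathcal H_y=\{y_0\}$ for a unit vector $y_0$. Then

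$$D(\mathcal S)=R\sup_{l\in\mathcal H_x}\Bigl|l^\top\Bigl(\frac1n\sum_ix_i-\mathbb Ex\Bigr)\Bigr|.$$

First let $\mathcal X$ be the standard basis of $\mathbb R^{n^2}$ with the uniform law, and let $\mathcal H_x$ consist of the $0/1$ vectors with at most $n$ ones. Here $B=1$ and $C=\sqrt n$. Choosing $l$ to indicate the observed queries gives $D(\mathcal S)\ge R(1-1/n)$ for every sample. For fixed $\delta$ the supposed bound tends to $\alpha R$ as $n\to\infty$, so $\alpha\ge1$.

Next let $\mathcal X=\{\pm e\}$ with the uniform law and $\mathcal H_x=\{e\}$, for a unit vector $e$. Here $B=C=1$, and $\sqrt n\,D(\mathcal S)/R$ converges in law to $|G|$, with $G$ standard normal. Hence $P(|G|>\alpha+\beta\sqrt{2\log(1/\delta)})\le\delta$. Since $\log P(|G|>u)\sim-u^2/2$ as $u\to\infty$, letting $\delta\to0$ gives $\beta\ge1$.

## 6. Conclusion

We have proved the generalization bound for bilinear matching by writing the gap as a seminorm of a centered sum of independent matrices, one for each query. This removes the two-layer decomposition, both symmetrizations and the union bound from the original proof. It also gives a smaller bound, whose coefficients are optimal for the general framework.

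## Appendix A. Proofs of Theorems

### A.1 Proof of Theorem 1

We prove two elementary lemmas and then apply the second to the sample.

**Lemma 1 (Hoeffding)** *If a real random variable $U$ satisfies $|U-c|\le b$ for constants $c$ and $b$, then $\mathbb Ee^{tU}\le e^{t\mathbb EU+t^2b^2/2}$ for all real $t$.*

**Proof** The function $\psi(t)=\log\mathbb Ee^{tU}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EU$. Its second derivative is the variance of $U$ under the law reweighted by $e^{tU-\psi(t)}$. This is at most the mean of $(U-c)^2$ under that law, and so at most $b^2$. Taylor's theorem gives the claim. ■

**Lemma 2** *Let $N$ be a seminorm on a Euclidean space with $N(\cdot)\le C\|\cdot\|$. Let $Z_1,\dots,Z_n$ be independent random vectors with $\|Z_i\|\le a_i$ and $N(Z_i)\le Ba_i$, for positive constants $a_i$ and $B$. Put $T=\sum_iZ_i$ and $s=(\sum_ia_i^2)^{1/2}$. Then, with probability at least $1-\delta$,*

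$$N(T-\mathbb ET)\le s\Bigl(C+B\sqrt{2\log(1/\delta)}\Bigr).$$

**Proof** Let $Y=N(T-\mathbb ET)$. Variances of independent vectors add, so

$$(\mathbb EY)^2\le C^2\,\mathbb E\|T-\mathbb ET\|^2=C^2\sum_i\bigl(\mathbb E\|Z_i\|^2-\|\mathbb EZ_i\|^2\bigr)\le C^2s^2.\tag{4}$$

For the tail, let $Y_k=\mathbb E[Y\mid Z_1,\dots,Z_k]$. By independence,

$$Y_k=g_k(Z_1+\dots+Z_k),\qquad\text{where }g_k(A)=\mathbb E\,N(A+Z_{k+1}+\dots+Z_n-\mathbb ET).$$

The triangle inequality gives $|g_k(A+A')-g_k(A)|\le N(A')$. So, given $Z_1,\dots,Z_{k-1}$, the variable $Y_k$ lies within $Ba_k$ of the constant $g_k(Z_1+\dots+Z_{k-1})$, and its mean is $Y_{k-1}$. Lemma 1, applied conditionally, yields

$$\mathbb Ee^{tY_k}\le e^{t^2B^2a_k^2/2}\,\mathbb Ee^{tY_{k-1}}.$$

Since $Y_n=Y$ and $Y_0=\mathbb EY$, it follows that $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2B^2s^2/2}$. Put $u=\sqrt{2\log(1/\delta)}$. Markov's inequality with $t=u/(Bs)$ gives $P(Y>\mathbb EY+Bsu)\le e^{-u^2/2}=\delta$. Together with (4), this proves the lemma. ■

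**Proof of Theorem 1** For a $d_x\times d_y$ matrix $A$, define

$$N(A)=\sup_{L_x,L_y}\bigl|\langle L_xL_y^\top,A\rangle\bigr|.$$

This is a seminorm, and $N(A)\le C\|A\|$ by the Cauchy–Schwarz inequality. The matrix $\phi(x,y)=r(x,y)\,xy^\top$ satisfies

$$\langle L_xL_y^\top,\phi(x,y)\rangle=r(x,y)\,\langle L_x^\top x,L_y^\top y\rangle=f(x,y),\tag{5}$$

so (1) gives

$$\|\phi(x,y)\|\le R,\qquad N(\phi(x,y))\le BR.\tag{6}$$

Now set

$$Z_i=\frac1{n^xn_i^y}\sum_{j=1}^{n_i^y}\phi(x_i,y_{ij}),\qquad T=\sum_{i=1}^{n^x}Z_i.$$

The $Z_i$ are independent, because the law of the sample is the product over $i$ of the laws $P(dx_i)\prod_jP(dy_{ij}\mid x_i)$. Every pair $(x_i,y_{ij})$ has the law of $(x,y)$, so $\mathbb ET=\mathbb E\phi(x,y)$, and (5) shows that $D(\mathcal S)=N(T-\mathbb ET)$. By (6) and the triangle inequality, Lemma 2 applies with $a_i=R/n^x$. Then $s=R/\sqrt{n^x}$, which gives (2). ■

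### A.2 Proof of Theorem 2

**Proof** Keep $N$ and $\phi$ as above, and let $\mu(x)=\mathbb E_{y\mid x}\phi(x,y)$.

Given the queries, the matrices $\phi(x_i,y_{ij})/(n^xn_i^y)$ are independent, and $D_1$ is the seminorm $N$ of their conditionally centered sum. Apply Lemma 2 conditionally, with $a_{ij}=R/(n^xn_i^y)$. Then

$$s^2=\frac{R^2}{(n^x)^2}\sum_i\frac1{n_i^y}=\frac{R^2}{n^xn^y}.$$

Averaging the conditional failure probability over the queries gives the first bound.

By convexity, $\mu(x)$ also satisfies the two bounds in (6). The matrices $\mu(x_i)/n^x$ are independent, and $D_2$ is the seminorm $N$ of their centered sum. Lemma 2 with $a_i=R/n^x$ gives the second bound. ■

### A.3 Proof of Theorem 3

**Proof** The columns are orthonormal, so $\|L_x^\top x\|\le\|x\|\le1$ and $\|L_y^\top y\|\le\|y\|\le1$. Also $\|L_xL_y^\top\|^2=\operatorname{trace}(L_x^\top L_xL_y^\top L_y)=d$. Now apply Theorem 1. ■

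### A.4 Proof of Theorem 4

**Proof** The $\ell_2$ norm is at most the $\ell_1$ norm, so each row of $L_x$ has length at most $\rho_x=\min(\lambda_x,\theta_x)$. Therefore

$$\|L_x^\top x\|\le\rho_x\|x\|_1\le\rho_x\sqrt{m_x}.$$

Likewise $\|L_y^\top y\|\le\rho_y\sqrt{m_y}$, where $\rho_y=\min(\lambda_y,\theta_y)$. Multiplying gives the stated $B$. Each of the $d_xd_y$ entries of $L_xL_y^\top$ is the dot product of a row of $L_x$ with a row of $L_y$, so its absolute value is at most $\rho_x\rho_y=\rho$. This gives the stated $C$. Now apply Theorem 1. ■
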